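\documentclass[aps,amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bW}{{\bf W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\trn}{\text{train}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Switching Off Learning:\\ A Short Proof of the Neural Dynamical Kernel Theory of Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under noisy gradient descent, a wide neural network first follows the Neural
Tangent Kernel (NTK) and later settles into the Bayesian equilibrium of the
Neural Network Gaussian Process (NNGP). Avidan, Li and Sompolinsky described
the whole trajectory by a Gaussian generating function built on a two-time
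Neural Dynamical Kernel (NDK), which they obtained from a replica calculation.
Here we give a short and rigorous proof of their result. We switch off the
learning signal at an intermediate time and differentiate the output with
respect to that time. This gives an exact integral equation at finite width,
with a random kernel. Girsanov's theorem reduces the concentration of this
kernel to its concentration in an untrained network, where one forward pass
computes it. The proof covers every depth, temperature and pair of weight
variances, smooth and ReLU activations, and widths that grow at arbitrary
relative rates. We also prove that the limiting predictor relaxes to the NNGP
posterior.
\end{abstract}

\maketitle

\section{Introduction}

Networks with very wide layers and a fixed training set are among the few deep
learning models that can be solved. Gradient descent in such networks is
described by the NTK \cite{jacot,lee19}, and Bayesian inference by the NNGP
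kernel \cite{neal,lee18,matthews}. Avidan, Li and Sompolinsky \cite{als} found
that Langevin dynamics joins the two descriptions. Their main result is a
formula for the moment generating function (MGF) of the predictor at infinite
width and at all times. To obtain it they replace the dynamics by a Markov
proximal chain, replicate every time step, integrate out the weights and the
replicas, and return to continuous time. Along the way the hidden weights are
taken to follow their prior. Ringel et al.\ \cite{ringel} recover the equation
for the mean predictor from a response-field action, using two large-width
approximations. A related dynamical field theory, which includes feature
learning, is given in \cite{bordelon}. These are formal calculations. We prove
the result directly from the Langevin equation.

1. One application of the chain rule gives an exact equation for the predictor
at finite width (Eq.~\ref{eq:exact}). It already has the form of the
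infinite-width equation, so there is nothing to expand or integrate out.

2. A change of measure (Lemma~\ref{lem:transfer}) justifies evaluating the
kernel of this equation under the prior. No second derivative of the network
is needed, and ReLU is treated together with smooth activations.

3. Under the prior, squared norms of gradients have exactly the same law as
quantities computed in a forward pass (Lemma~\ref{lem:prior}). The NDK therefore
follows from the law of large numbers, with no analysis of backpropagation.

Gronwall's inequality then completes the proof, which is given in SI
Sec.~\ref{si:proof}. The remaining two SI sections are complements, on long
times and on moments, and that proof does not use them.

\section{Model}

\subsection{Notations and Setup}

We keep the notation of \cite{als}. The network has input
$\bx^0=\bx\in\mathbb{R}^{N_0}$, hidden widths $N_1,\dots,N_L$ and weights
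$\Theta=\{\bW^1,\dots,\bW^L,{\bf a}\}$:
\begin{equation}
\bz^l=\frac{\bW^l\bx^{l-1}}{\sqrt{N_{l-1}}},\qquad \bx^l=\phi(\bz^l),\qquad
f(\Theta,\bx)=\frac{{\bf a}\cdot\bx^L}{\sqrt{N_L}} .
\end{equation}
The activation $\phi\not\equiv0$ is continuous, is $C^1$ outside a finite set,
and has a polynomially bounded derivative. We put $\phi'=0$ at the exceptional
points and define $\nabla f=\nabla_\Theta f$ by the chain rule. This expression
is locally bounded, and for almost every $\Theta$ the function $f$ is
differentiable with this gradient (Rademacher's theorem and
\cite[Thm.~7.8]{gt}).

All inputs range over a fixed finite set, which contains the training inputs
$\bx^1,\dots,\bx^P$ (indexed by Greek letters below) and any chosen test inputs.
The labels form a vector $Y\in\mathbb{R}^P$. We write $f(t,\bx)=f(\Theta_t,\bx)$,
and the subscript ``train'' denotes the vector of values on the training inputs.
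Fix $T,\sigma,\sigma_0>0$ and put $\gamma=T/\sigma^2$. The Langevin equation for
the cost $E=\frac12|Y-f_\trn|^2+\frac\gamma2|\Theta|^2$ is
\begin{equation}\label{eq:langevin}
d\Theta_t=(b_t-\gamma\Theta_t)\,dt+\sqrt{2T}\,dB_t,\qquad
b_t=\sum_{\mu=1}^P r_t^\mu\,\nabla f(\Theta_t,\bx^\mu),\qquad r_t=Y-f_\trn(t),
\end{equation}
where $B$ is a standard Brownian motion independent of
$\Theta_0\sim\mathcal N(0,\sigma_0^2I)$. We call $b_t$ the learning signal. Since
$E$ is locally Lipschitz and $e^{-E/2T}$ belongs to the Sobolev space $H^1$,
Eq.~\ref{eq:langevin} has a solution for all times, unique in law, and the Gibbs
measure $e^{-E/T}d\Theta$ is invariant \cite{mz,fot}. Invariance is used only in
SI Sec.~\ref{si:moments}. Brackets $\langle\cdot\rangle$ denote expectation, and
$\|X\|_p=\langle|X|^p\rangle^{1/p}$.

\subsection{Switching Off the Learning Signal}

Let $\Theta^{(s)}$ be the process with the same initial condition and the same
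noise, in which $b$ is set to zero after time $s$.

\textbf{The prior:} The process $\Theta^{(0)}$ never learns. Its coordinates are
independent centered Ornstein--Uhlenbeck processes with covariance
\begin{equation}
m(t,t')=\sigma^2e^{-\gamma|t-t'|}+(\sigma_0^2-\sigma^2)e^{-\gamma(t+t')} .
\end{equation}
We denote its output by $g(t,\bx)=f(\Theta^{(0)}_t,\bx)$.

\textbf{From the prior to the trained network:} The noise cancels in
$\Theta^{(s)}-\Theta^{(0)}$, so
\begin{equation}\label{eq:switch}
\Theta^{(s)}_t=\Theta^{(0)}_t+\int_0^{s\wedge t}e^{-\gamma(t-v)}\,b_v\,dv ,
\end{equation}
where $s\wedge t=\min(s,t)$. As $s$ increases from $0$ to $t$, the point
$\Theta^{(s)}_t$ moves along a Lipschitz curve from $\Theta^{(0)}_t$ to
$\Theta_t$.

\section{Moment Generating Function of the Predictor}

The limit involves two deterministic kernels, defined in Sec.~\ref{sec:ndk}: the
covariance $\cC(t,t',\bx,\bx')$ of the untrained output, and the NDK
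$\cK_d(t,t',\bx,\bx')$. We write $C(t,t')$ and $K_d(t,t')$ for their $P\times P$
matrices on the training inputs, and $c(t,t',\bx)$ and $k_d(t,t',\bx)$ for the
column vectors obtained by letting $\bx'$ run over the training inputs.

A source $\ell$ assigns to each input a finite signed measure on a bounded time
interval, and $\ell\cdot f=\sum_\bx\int dt\,\ell(t,\bx)f(t,\bx)$. Point masses are
allowed, so sources detect all finite-dimensional distributions.

\begin{theorem}
Let $G$ be the centered Gaussian process with covariance $\cC$, and let $F$ be
the Gaussian process that solves
\begin{equation}\label{eq:limit}
F(t,\bx)=G(t,\bx)+\int_0^t ds\,k_d(t,s,\bx)^\top\big(Y-F_\trn(s)\big).
\end{equation}
Let $N_1,\dots,N_L\to\infty$ at arbitrary relative rates.

\emph{(i)} For every source, $\ell\cdot f$ converges in distribution to
$\ell\cdot F$. The MGF $\mathcal M[\ell]=\langle e^{\ell\cdot F}\rangle$ of the
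limit is the one found in \cite[Sec.~III]{als}:
\begin{align}
\mathcal M[\ell]&=\int Df_\trn\int D\bu\;e^{-S-Q},\label{eq:mgf}\\
S&=\frac12\iint dt\,dt'\,\bu(t)^\top C(t,t')\bu(t')
+i\int dt\,\bu(t)^\top\Big[\int_0^t ds\,K_d(t,s)\big(Y-f_\trn(s)\big)-f_\trn(t)\Big],\nonumber\\
Q&=-\sum_\bx\int dt\,\ell(t,\bx)\Big[\int_0^t ds\,k_d(t,s,\bx)^\top\big(Y-f_\trn(s)\big)
-i\int dt'\,c(t,t',\bx)^\top\bu(t')\Big]\nonumber\\
&\quad-\frac12\sum_{\bx,\bx'}\iint dt\,dt'\,\ell(t,\bx)\,\cC(t,t',\bx,\bx')\,\ell(t',\bx').\nonumber
\end{align}

\emph{(ii)} If $\phi$ is Lipschitz and $\log\max_{l}N_l=o(\min_{l}N_l)$, with $l$
running over the hidden layers, then all joint moments of $f$ converge to those
of $F$.
\end{theorem}

The MGF has to be understood as that of the limit law, because at finite width
it need not exist. For linear $\phi$ and $L\ge2$, the output at $t=0$ is a multiple
of a Gaussian times $L$ independent $\chi$ variables, and has no exponential
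moment. Part (ii) shows that the derivatives of $\mathcal M$ at $\ell=0$ are
nevertheless the limits of the ensemble averages.

\section{The Neural Dynamical Kernel}\label{sec:ndk}

Put $\cK^0=\cH^0=\bx\cdot\bx'/N_0$. For $l\ge1$, let $(z,z')$ be a centered
Gaussian pair with variances $m(t,t)\cK^{l-1}(t,t,\bx,\bx)$ and
$m(t',t')\cK^{l-1}(t',t',\bx',\bx')$, and with covariance
$m(t,t')\cK^{l-1}(t,t',\bx,\bx')$. Omitting the arguments $(t,t',\bx,\bx')$, define
\begin{equation}\label{eq:recursion}
\cK^l=\langle\phi(z)\phi(z')\rangle,\qquad
\dot\cK^l=\langle\phi'(z)\phi'(z')\rangle,\qquad
\cH^l=\cK^l+m\,\dot\cK^l\,\cH^{l-1},
\end{equation}
\begin{equation}
\cC=m\,\cK^L,\qquad \cK_d=e^{-\gamma|t-t'|}\,\cH^L .
\end{equation}
Multiplied by $e^{-\gamma|t-t'|}$, the recursion for $\cH^l$ is the NDK recursion
of \cite{als}.

\begin{lemma}\label{lem:prior}
With the weights given by the prior $\Theta^{(0)}$, and for every $p<\infty$,
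\[
\frac{\bx^L_t(\bx)\cdot\bx^L_{t'}(\bx')}{N_L}\to\cK^L(t,t',\bx,\bx'),\qquad
\nabla f(\Theta^{(0)}_t,\bx)\cdot\nabla f(\Theta^{(0)}_{t'},\bx')\to\cH^L(t,t',\bx,\bx')
\]
in the norm $\|\cdot\|_p$. The $p$-norms of both left-hand sides and of $g(t,\bx)$
are bounded uniformly in the widths and the times. The limits are bounded
continuous functions of $m(t,t)$, $m(t',t')$ and $m(t,t')$.
\end{lemma}

\textbf{The NDK at finite width:} By Eq.~\ref{eq:switch},
$\partial_s\Theta^{(s)}_t=e^{-\gamma(t-s)}b_s$ for almost every $s<t$. Integrating
$\partial_sf(\Theta^{(s)}_t,\bx)$ from $0$ to $t$ and inserting the definition of
$b_s$ gives
\begin{equation}\label{eq:exact}
\boxed{\;f(t,\bx)=g(t,\bx)+\int_0^t ds\,\hat k_d(t,s,\bx)^\top\big(Y-f_\trn(s)\big)\;}
\end{equation}
with the random kernel
\begin{equation}\label{eq:khat}
\hat\cK_d(t,s,\bx,\bx')=e^{-\gamma(t-s)}\,
\nabla f(\Theta^{(s)}_t,\bx)\cdot\nabla f(\Theta^{(s)}_s,\bx').
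\end{equation}
(For nonsmooth $\phi$ the chain rule is justified after Lemma~\ref{lem:transfer}.)
Eq.~\ref{eq:exact} is Eq.~\ref{eq:limit} with $g$ in place of $G$ and $\hat\cK_d$
in place of $\cK_d$. Both gradients in Eq.~\ref{eq:khat} are taken on the single
path $\Theta^{(s)}$, so it suffices to compare that path with the prior.

\textbf{The mean predictor and the covariance:} Write
$(A*A')(t,s)=\int_s^tA(t,v)A'(v,s)\,dv$. The series
$w=k_d^\top-k_d^\top*K_d+k_d^\top*K_d*K_d-\cdots$ converges like an exponential
series and defines a continuous row vector $w(t,s,\bx)$. The unique solution of
Eq.~\ref{eq:limit} is
\begin{equation}\label{eq:solution}
F(t,\bx)=G(t,\bx)+\int_0^t ds\,w(t,s,\bx)\big(Y-G_\trn(s)\big).
\end{equation}
The mean $\langle F(t,\bx)\rangle=\int_0^tw(t,s,\bx)Y\,ds$ solves
Eq.~\ref{eq:limit} with $G=0$, which is the mean field equation of \cite{als}. The
covariance of $F(t,\bx)$ and $F(t',\bx')$ is
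\begin{align}
&\cC(t,t',\bx,\bx')-\int_0^tds\,w(t,s,\bx)\,c(t',s,\bx')
-\int_0^{t'}ds'\,w(t',s',\bx')\,c(t,s',\bx)\nonumber\\
&\qquad+\int_0^tds\int_0^{t'}ds'\,w(t,s,\bx)\,C(s,s')\,w(t',s',\bx')^\top .\label{eq:cov}
\end{align}

\section{Dynamics at Short and Long Times}

\subsection{Gradient-Driven Phase}

Let $T\to0$ with the times fixed. Then $m\to\sigma_0^2$, and
Eq.~\ref{eq:recursion} becomes the usual NTK recursion. The kernels converge
uniformly on bounded time intervals, so the series for $w$ tends to
$k_{NTK}^\top e^{-K_{NTK}(t-s)}$. Hence $F$ converges in law to
\begin{equation}
G_0(\bx)+k_{NTK}(\bx)^\top\Big(\int_0^t e^{-K_{NTK}s}\,ds\Big)\big(Y-G_{0,\trn}\big),
\end{equation}
where $G_0=G(0,\cdot)$ is the output at initialization. This is the NTK predictor
\cite{jacot,lee19}, including its fluctuations.

\subsection{Equilibrium}

Let $\cK_{GP}$ be the value of $\cK^L$ when $m\equiv\sigma^2$. For every $T>0$, as
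$t\to\infty$, the process $F(t,\cdot)$ converges in law to the Gaussian with mean
and covariance
\begin{equation}\label{eq:nngp}
k_{GP}(\bx)^\top(K_{GP}+\gamma I)^{-1}Y,\qquad
\sigma^2\big[\cK_{GP}(\bx,\bx')-k_{GP}(\bx)^\top(K_{GP}+\gamma I)^{-1}k_{GP}(\bx')\big].
\end{equation}
This is the NNGP posterior. In \cite{als} the mean is found as a constant solution
of the integral equation. Convergence of both the mean and the covariance is
proved in SI Sec.~\ref{si:long}.

\section{Discussion}

The memory kernel of \cite{als} has a meaning at every width: it measures how the
output at time $t$ changes when learning is continued slightly beyond time $s$.
Its large-width limit is a prior average because the total squared learning
signal stays of order one, whatever the number of weights.

The model, the NDK and Eq.~\ref{eq:mgf} are due to \cite{als}, and the tools we
combine are known. Differentiating in a switching time is the Alekseev--Gr\"obner
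method; see \cite{hudde,delmoral} for versions with noise. Comparing Langevin
training with an untrained reference process is familiar from generalization
bounds \cite{mou}. Changes of measure to the prior are used for wide Bayesian
networks in \cite{hron}, and for Langevin training in \cite{harel,tsipory}. The
layerwise Gaussian conditioning in Lemma~\ref{lem:prior} is the standard route to
the NNGP \cite{matthews,hanin}, and probing with a random direction is the device
behind randomized trace estimation \cite{hutchinson}. It replaces the analysis of
the backward pass in \cite{arora,yang}. What we add is the observation that these
steps give Eq.~\ref{eq:exact} and its limit directly.

The proof also applies to several outputs. These are conditionally independent
neurons of the last layer, so the kernels of Lemma~\ref{lem:prior} are diagonal in
the output index, and $\mu$ then runs over pairs of an input and an output.

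As in \cite{als}, the widths go to infinity before any limit in $t$ or $T$. We give
no rates and no estimates uniform in time; for mixing at finite width in a related
classification model, see \cite{tiwary}. We have proved convergence of the
finite-width moments only under the conditions of part (ii), while part (i) needs
neither condition.

\appendix
\clearpage
\begin{center}{\Large\textbf{Supplemental Information}}\end{center}

\section{The Statistics of the Predictor}\label{si:proof}

This section proves Lemma~\ref{lem:prior} and part (i) of the Theorem.

\subsection{The Prior in One Forward Pass}\label{si:prior}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Label the two pairs (time, input) by $\alpha=1,2$, and let $m_{\alpha\beta}$ be the
corresponding values of $m$. Regard the readout as a layer $L+1$ with a single
neuron, so that $\bz^{L+1}=f$. Let $V$ be an independent standard Gaussian vector
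in weight space, with blocks $V^l$, and let $\delta$ denote the chain-rule
derivative in the direction $V$. Then $\delta\bx^0_\alpha=0$ and
\[
\bz^{l+1}_\alpha=\frac{\bW^{l+1}_\alpha\bx^l_\alpha}{\sqrt{N_l}},\qquad
\delta\bz^{l+1}_\alpha=\frac{V^{l+1}\bx^l_\alpha+\bW^{l+1}_\alpha\,\delta\bx^l_\alpha}{\sqrt{N_l}},\qquad
\delta\bx^l_\alpha=\phi'(\bz^l_\alpha)\odot\delta\bz^l_\alpha .
\]
Write $[{\bf y},{\bf y}']={\bf y}\cdot{\bf y}'/N_l$ for vectors in layer $l$.
Condition on the blocks of the weights and of $V$ up to layer $l$. The quadruples
$(z_1,z_2,\delta z_1,\delta z_2)$ of the neurons in layer $l+1$ are then i.i.d.\
centered Gaussians, whose covariance $\hat\Sigma^l$ has the $2\times2$ blocks
\begin{equation}\label{eq:Sigma}
\hat\Sigma^l_{zz}=m_{\alpha\beta}[\bx^l_\alpha,\bx^l_\beta],\qquad
\hat\Sigma^l_{z\,\delta z}=m_{\alpha\beta}[\bx^l_\alpha,\delta\bx^l_\beta],\qquad
\hat\Sigma^l_{\delta z\,\delta z}=[\bx^l_\alpha,\bx^l_\beta]+m_{\alpha\beta}[\delta\bx^l_\alpha,\delta\bx^l_\beta].
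\end{equation}
We show by induction that the brackets in Eq.~\ref{eq:Sigma} have uniformly bounded
moments of all orders, and that $\hat\Sigma^l$ converges in probability to the
block-diagonal matrix $\Sigma^l=\mathrm{diag}(m\cK^l,\cH^l)$. For $l=0$ we have
$\hat\Sigma^0=\Sigma^0$.

For $l\ge1$, each bracket is an average of $N_l$ conditionally i.i.d.\ terms
$\psi(z_1,z_2,\delta z_1,\delta z_2)$, with $\psi$ polynomially bounded. Its moments
are therefore uniformly bounded, and its expected conditional variance is
$\mathcal O(1/N_l)$. Its conditional mean is $\langle\psi(\Sigma^{1/2}\xi)\rangle_\xi$
at $\Sigma=\hat\Sigma^{l-1}$, where $\xi$ is standard Gaussian. This function of
$\Sigma$ is continuous at $\Sigma^{l-1}$ by dominated convergence, because there
$z_1,z_2$ have positive variance and almost surely avoid the kinks of $\phi$. (The
variance can vanish only for the input $\bx=0$. In that case $z_\alpha$ and
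$\delta z_\alpha$ are zero in this layer at every width, and can be dropped.) Under
$\Sigma^{l-1}$ the pairs $(z_1,z_2)$ and $(\delta z_1,\delta z_2)$ are independent.
Hence
\[
[\bx^l_\alpha,\bx^l_\beta]\to\cK^l,\qquad [\bx^l_\alpha,\delta\bx^l_\beta]\to0,\qquad
[\delta\bx^l_\alpha,\delta\bx^l_\beta]\to\dot\cK^l\,\cH^{l-1},
\]
and Eq.~\ref{eq:recursion} closes the induction. The same continuity shows that the
limits depend continuously on $(m_{\alpha\beta})$. They are bounded because
$m(t,t)$ lies between $\sigma_0^2$ and $\sigma^2$. The moments of $g$ are bounded
because $g$ is conditionally Gaussian with covariance $\hat\Sigma^L_{zz}$.

It remains to treat the gradients. Put $q_\pm=\nabla f_1\pm\nabla f_2$, so that
$q_\pm\cdot V=\delta f_1\pm\delta f_2$. Given the weights, this variable is centered
Gaussian with variance $|q_\pm|^2$. Given instead the first $L$ layers of the weights
and of $V$, it is centered Gaussian with variance
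$\nu_\pm=(1,\pm1)\hat\Sigma^L_{\delta z\,\delta z}(1,\pm1)^\top$. Therefore, for all
real $\lambda$,
\begin{equation}\label{eq:samelaw}
\big\langle e^{-\lambda^2|q_\pm|^2/2}\big\rangle=\big\langle e^{i\lambda q_\pm\cdot V}\big\rangle
=\big\langle e^{-\lambda^2\nu_\pm/2}\big\rangle .
\end{equation}
So $|q_\pm|^2$ has the same law as $\nu_\pm$. It thus has bounded moments and
converges in probability to $\cH^L_{11}+\cH^L_{22}\pm2\cH^L_{12}$. Finally,
$4\nabla f_1\cdot\nabla f_2=|q_+|^2-|q_-|^2$, and convergence in probability with
bounded moments of all orders implies convergence in every $p$-norm.
\end{proof}

\subsection{From the Prior to the Trained Weights}

For $R>0$ let $\tau=\inf\{t:\int_0^t|b_v|^2dv\ge R\}$.

\begin{lemma}\label{lem:transfer}
For every $s\ge0$ and every measurable function $\Psi\ge0$ of a path,
\[
\big\langle\one_{s\le\tau}\,\Psi(\Theta^{(s)})\big\rangle\le
e^{R/4T}\,\big\langle\Psi(\Theta^{(0)})^2\big\rangle^{1/2}.
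\]
\end{lemma}

\begin{proof}
We use Girsanov's theorem in the following form \cite{ks}. If $h$ is progressively
measurable and $\int|h|^2dv$ is bounded by a constant, then
$Z_h=\exp(-\int h\cdot dB-\frac12\int|h|^2dv)$ has mean one. Under the probability
weighted by $Z_h$, the process $B+\int h\,dv$ is a Brownian motion independent of
$\Theta_0$, and the law of $\Theta_0$ is unchanged.

Take $h_v=\one_{v\le s\wedge\tau}\,b_v/\sqrt{2T}$, so that $\int|h|^2dv\le R/2T$. The
path $\Theta^{(s\wedge\tau)}$ solves the equation of the prior with $B$ replaced by
$B+\int h\,dv$. Under the weight $Z_h$ it therefore has the law of $\Theta^{(0)}$.
Also $Z_h^{-1}=Z_{-h}\,e^{\int|h|^2dv}$ has mean at most $e^{R/2T}$. By the
Cauchy--Schwarz inequality,
\[
\big\langle\Psi(\Theta^{(s\wedge\tau)})\big\rangle\le
\langle Z_h^{-1}\rangle^{1/2}\big\langle Z_h\Psi(\Theta^{(s\wedge\tau)})^2\big\rangle^{1/2}
\le e^{R/4T}\big\langle\Psi(\Theta^{(0)})^2\big\rangle^{1/2}.\qedhere
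\]
\end{proof}

At fixed width, $\tau\to\infty$ as $R\to\infty$. The lemma then shows that
$\Theta^{(s)}_t$ almost surely avoids any given Lebesgue-null set. By Fubini's
theorem, almost surely $f$ is differentiable at $\Theta^{(s)}_t$, with gradient
$\nabla f$, for almost every $s\le t$. As $s\mapsto f(\Theta^{(s)}_t,\bx)$ is
Lipschitz, Eq.~\ref{eq:exact} holds almost surely for each $t$, also when $\phi$ has
kinks.

\subsection{Large Width Limit}

Fix $t_*$ such that the source is supported in $[0,t_*]$, and consider only
$s\le t\le t_*$. Here $A$ denotes constants independent of $R$ and of the widths.
Let $\tilde f$ be the solution of Eq.~\ref{eq:limit} with $g$ in place of $G$.

\textbf{Replacing the kernel:} Put
\[
\epsilon(t,s)=(1+|r_s|^2)\max_{\bx,\bx'}\big|(\hat\cK_d-\cK_d)(t,s,\bx,\bx')\big|,\qquad
D(t)=\Big\|\one_{t\le\tau}\max_\bx|f(t,\bx)-\tilde f(t,\bx)|\Big\|_2 .
\]
The variable $\epsilon(t,s)$ is a function of the path $\Theta^{(s)}$. Evaluated on
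$\Theta^{(0)}$, this function tends to zero in every $p$-norm, by
Lemma~\ref{lem:prior} and H\"older's inequality. So for fixed $R$,
Lemma~\ref{lem:transfer} gives $\|\one_{s\le\tau}\epsilon(t,s)\|_2\to0$, with a bound
uniform in the times and widths. The same two lemmas bound $D$ uniformly.
Subtracting the equation for $\tilde f$ from Eq.~\ref{eq:exact} gives
\[
D(t)\le A\int_0^t\big(\|\one_{s\le\tau}\epsilon(t,s)\|_2+D(s)\big)\,ds .
\]
By Fatou's lemma, the bounded function $D_\infty=\limsup D$ satisfies
$D_\infty(t)\le A\int_0^tD_\infty(s)\,ds$. Gronwall's inequality gives $D(t)\to0$.

\textbf{Removing the cutoff:} We have
$|b_s|^2=r_s^\top\hat K_d(s,s)r_s\le A(|r_s|^2+\epsilon(s,s))$. Moreover
$\|\one_{s\le\tau}r_s\|_2\le A(1+D(s))$, because $\|\tilde f(s,\bx)\|_2\le A$. Thus
\[
R\,\Prob(\tau\le t_*)\le\int_0^{t_*}\big\langle\one_{s\le\tau}|b_s|^2\big\rangle\,ds\le A+o(1).
\]
For any $\eta>0$ it follows that
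\[
\Prob\big(|\ell\cdot f-\ell\cdot\tilde f|>\eta\big)\le
\Prob(\tau\le t_*)+\frac1\eta\sum_\bx\int dt\,|\ell(t,\bx)|\,D(t)\le\frac AR+o(1).
\]
Since $R$ is arbitrary, $\ell\cdot f-\ell\cdot\tilde f\to0$ in probability.

\textbf{Gaussian statistics:} By Eq.~\ref{eq:solution} there are a number $\ell_0$ and
a source $\ell'$, both independent of the widths, such that
$\ell\cdot\tilde f=\ell_0+\ell'\cdot g$ and $\ell\cdot F=\ell_0+\ell'\cdot G$. Given the
paths of the hidden weights of the prior, $g$ is a centered Gaussian process with
covariance $m(t,t')\,\bx^L_t(\bx)\cdot\bx^L_{t'}(\bx')/N_L$. By Lemma~\ref{lem:prior} and
dominated convergence, the conditional variance of $\ell'\cdot g$ converges in mean to
the variance of $\ell'\cdot G$. Hence $\ell\cdot\tilde f$, and with it $\ell\cdot f$,
converges in distribution to $\ell\cdot F$. \qed

\subsection{The Path Integral}

Eq.~\ref{eq:mgf} is the usual rewriting of a linear stochastic equation \cite{msr}.
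As always, it stands for a limit over time grids. We use grids on which $\int_0^t$ is
a sum over strictly earlier times, and normalize by $\mathcal M[0]=1$. On such a grid,
Eq.~\ref{eq:limit} on the training inputs is a triangular linear system with
determinant one. We impose it by the delta function
\[
\int D\bu\,\exp\Big(i\int dt\,\bu(t)^\top\Big[f_\trn(t)-G_\trn(t)
-\int_0^tds\,K_d(t,s)\big(Y-f_\trn(s)\big)\Big]\Big),
\]
and substitute the right-hand side of Eq.~\ref{eq:limit} into $e^{\ell\cdot F}$. The
process $G$ then appears only in the factor
$\exp(\ell\cdot G-i\int dt\,\bu^\top G_\trn)$. Its Gaussian average supplies the three
terms of $-S-Q$ that contain $C$, $c$ and $\cC$, and the other terms are already
present. So the discretized integral equals the MGF of the discretized Gaussian
process. As the mesh tends to zero, the mean and covariance of that process converge
to those of $F$, because the kernels are continuous. This completes part (i).

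\section{Long Time Behavior}\label{si:long}

We prove Eq.~\ref{eq:nngp}.

\textbf{Decay of the memory:} The kernel $\cH^L$ is a limit of Gram kernels, so it is
positive semidefinite. Hence $\cH^L(t,s,\bx,\bx')=(\psi(t,\bx),\psi(s,\bx'))$ for a
bounded continuous map $\psi$ into a Hilbert space. Fix $s$ and $\mu$, and solve
\[
\dot h(t)=-\sum_\nu\psi(t,\bx^\nu)\,\big(\psi(t,\bx^\nu),h(t)\big),\qquad h(s)=\psi(s,\bx^\mu).
\]
Integrating this equation shows that $e^{-\gamma(t-s)}(\psi(t,\bx),h(t))$ solves
\[
w_\mu(t,s,\bx)=\cK_d(t,s,\bx,\bx^\mu)-\sum_\nu\int_s^tdv\,\cK_d(t,v,\bx,\bx^\nu)\,w_\mu(v,s,\bx^\nu),
\]
whose unique solution is the $\mu$-th entry of $w$. Since $|h(t)|$ is nonincreasing,
$|w(t,s,\bx)|\le Ae^{-\gamma(t-s)}$ for all $s\le t$.

\textbf{Stationary kernels:} As $t\to\infty$, $m(t-u,t-v)\to\sigma^2e^{-\gamma|u-v|}$. The
kernels therefore converge to functions of the lag, which we mark by a bar and which
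are symmetric in the two inputs. By its series, $w(t,t-u,\bx)$ converges to a function
$\bar w(u)$ satisfying
\begin{equation}\label{eq:wbar}
\bar w(u)+\int_0^udv\,\bar w(v)\bar K_d(u-v)=\bar k_d(u)^\top .
\end{equation}
The exponential bound allows us to take the same limit in the mean and in
Eq.~\ref{eq:cov}.

\textbf{Fluctuation and dissipation:} This step follows \cite{als}. For a nondegenerate
Gaussian pair with fixed variances, the derivative of $\langle\phi(z)\phi(z')\rangle$
with respect to the covariance is $\langle\phi'(z)\phi'(z')\rangle$ \cite{price}. Hold
$m(t,t)=m(t',t')=\sigma^2$ and vary $m=m(t,t')\in(0,\sigma^2)$. Then
$\partial_m\cK^l=\dot\cK^l\,\partial_m(m\cK^{l-1})$, which is trivial if a variance
vanishes. By Eq.~\ref{eq:recursion} and induction, $\partial_m(m\cK^l)=\cH^l$.
Substituting $m=\sigma^2e^{-\gamma u}$ gives
\begin{equation}\label{eq:fdt}
T\int_u^\infty\bar\cK_d(v)\,dv=\bar\cC(u),\qquad \bar\cC(0)=\sigma^2\cK_{GP}.
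\end{equation}

\textbf{Mean and variance:} Put $\Omega(u)=\int_u^\infty\bar w(v)\,dv$ and
$M=TI+\bar C(0)=\sigma^2(K_{GP}+\gamma I)$. Integrating Eq.~\ref{eq:wbar} over
$(u,\infty)$ and using Eq.~\ref{eq:fdt} yields
\begin{equation}\label{eq:Omega}
\Omega(u)M+\int_0^udv\,\bar w(v)\bar C(u-v)=\bar c(u)^\top .
\end{equation}
At $u=0$ this gives $\Omega(0)=k_{GP}^\top(K_{GP}+\gamma I)^{-1}$, so the limiting mean
$\Omega(0)Y$ is as claimed. By Eqs.~\ref{eq:cov} and \ref{eq:Omega}, the limiting variance
is
\begin{align*}
&\bar\cC(0)-2\int_0^\infty du\,\Big[\bar c(u)^\top-\int_0^udv\,\bar w(v)\bar C(u-v)\Big]\bar w(u)^\top\\
&\qquad=\bar\cC(0)+2\int_0^\infty du\,\Omega(u)M\,\Omega'(u)^\top
=\bar\cC(0)-\Omega(0)M\,\Omega(0)^\top .
\end{align*}
This is the variance in Eq.~\ref{eq:nngp}. The calculation applies equally to a linear
combination of outputs, which gives the covariances. \qed

\section{Convergence of Moments}\label{si:moments}

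We prove part (ii). Given part (i), uniform integrability and polarization, it suffices
to bound $\|f(t,\bx)\|_p$ for each $p$, uniformly in $t\le t_*$ and in all large widths.
Let $n$ be the smallest hidden width and $d$ the number of weights, so that
$\log d=o(n)$. Constants $A,A_1,a>0$ do not depend on the widths or on $p$.

\textbf{High moments under the prior:} In Sec.~\ref{si:prior} take the two pairs equal, and
put $\rho_l=[\bx^l,\bx^l]+[\delta\bx^l,\delta\bx^l]$. As $\phi$ is Lipschitz,
$\rho_l\le A(1+[\bz^l,\bz^l]+[\delta\bz^l,\delta\bz^l])$. Given the lower layers, each of
the last two brackets is at most $A\rho_{l-1}$ times a $\chi^2_{N_l}/N_l$ variable, whose
$8n$-norm is at most $1+16n/N_l\le17$. Hence $\|\rho_L\|_{8n}\le A$. By
Eqs.~\ref{eq:Sigma} and \ref{eq:samelaw},
\begin{equation}\label{eq:high}
\big\||\nabla f(\Theta^{(0)}_t,\bx)|^2\big\|_{8n}\le A,\qquad
\|g(t,\bx)\|_p\le A\sqrt p\quad(2\le p\le n).
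\end{equation}

\textbf{A bound on a likely event:} Take $R=n$ and
$\kappa(v,s)=\one_{s\le\tau}\max_{\bx,\bx'}|\hat\cK_d(v,s,\bx,\bx')|^4$.
Lemma~\ref{lem:transfer} and Eq.~\ref{eq:high} give $\|\kappa(v,s)\|_n\le A$. Define
\[
\Lambda=\int_0^tds\,\Big[\kappa(s,s)+\kappa(t,s)+\int_s^tdv\,\kappa(v,s)\Big],\qquad
\Gamma^4=1+\int_0^tds\,|Y-g_\trn(s)|^4 .
\]
Then $\|\Lambda\|_n\le A$, so $\Prob(\Lambda>eA)\le e^{-n}$. For almost every
$v\le t\wedge\tau$, Eq.~\ref{eq:exact} and H\"older's inequality give
\[
|r_v|^4\le8|Y-g_\trn(v)|^4+A\int_0^v\kappa(v,s)\,ds\int_0^v|r_s|^4\,ds .
\]
By Gronwall's inequality, $\int_0^{t\wedge\tau}|r_s|^4ds\le8e^{A\Lambda}\Gamma^4$. On the
event that $\Lambda$ obeys the above bound, we therefore have
$\int_0^{t\wedge\tau}|b_s|^2ds\le A_1\Gamma^2$. If also $A_1\Gamma^2<n$, then $\tau>t$, and
Eq.~\ref{eq:exact} gives
\begin{equation}\label{eq:good}
|f(t,\bx)|\le|g(t,\bx)|+A\Gamma .
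\end{equation}
By Eq.~\ref{eq:high}, $\|\Gamma\|_p\le A\sqrt p$ for $4\le p\le n$. Markov's inequality with
$p$ a small multiple of $n$ shows that $\Prob(A_1\Gamma^2\ge n)\le e^{-an}$ for large $n$.
So Eq.~\ref{eq:good}, whose right-hand side has bounded moments, holds outside an event of
probability at most $e^{-n}+e^{-an}$.

\textbf{A crude bound elsewhere:} The density of $\Theta_0$ is at most $A^d$. On the set
$\{E\le y\}$ it is therefore at most $A^de^{(y-E)/T}$. Invariance of the Gibbs measure gives
\[
\Prob\big(E(\Theta_t)>4y\big)-\Prob\big(E(\Theta_0)>y\big)\le
A^de^{y/T}\int_{E>4y}e^{-E/T}d\Theta\le A^d(4\pi\sigma^2)^{d/2}e^{-y/T},
\]
where we used $e^{-E/T}\le e^{-2y/T}e^{-|\Theta|^2/4\sigma^2}$ on $\{E>4y\}$. Since
$|f|\le A(1+|\Theta|)^{L+1}$, each moment of $E(\Theta_0)$ grows at most polynomially in $d$.
By the last display the same holds for $E(\Theta_t)$, and then for $f(t,\bx)$, because
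$|\Theta|^2\le2E/\gamma$. By the Cauchy--Schwarz inequality, the exceptional event contributes
at most $d^{\,\mathcal O(p)}(e^{-n}+e^{-an})^{1/2}$ to $\langle|f(t,\bx)|^p\rangle$. This tends to
zero because $\log d=o(n)$. \qed

\end{document}
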